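# FullSteer: Optimal Concept Switching Beyond Affine Edits and Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept switching edits a hidden representation of a generative model so that a source concept is read as a target concept. The MidSteer theorem of Gaintseva et al. (2026) identifies the least disturbing switch under three restrictions: the edit is affine, only linear probes are controlled, and the source directions are linearly independent. We remove all three. First, we keep MidSteer's objective and constraint and minimize over every edit that does not see the labels. Next, we require in addition that every bounded probe be switched to within a tolerance $\varepsilon$. We characterize the solutions of this problem, FullSteer, for every $\varepsilon$ above the smallest attainable value. They consist of a steering step driven by the concept posterior, followed by a proximal step. Optimal edits may have to randomize, but only slightly. For $l$ concepts and any representation with a density, the outputs of almost every input lie on a sphere or flat of dimension at most $l-1$, whatever the width of the layer. This bound is sharp, and it extends to exact switching when the posteriors are piecewise analytic. Finally, in a Gaussian model with a rare concept, exact switching for all probes needs an arbitrarily small fraction of MidSteer's disturbance.

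## 1. Introduction

A trained generative model can be controlled by editing its activations at inference time (Turner et al., 2023; Rimsky et al., 2024). Such an edit has two duties. It should replace the unwanted concept with the desired one, and it should change as little else as possible.

For affine edits this trade-off is well understood. LEACE (Belrose et al., 2023) is the least-squares optimal affine map that removes all covariance with a concept. MidSteer (Gaintseva et al., 2026) extends it from erasure to switching. It is the optimal affine map after which the representation covaries with the source labels as it previously did with the target labels.

This guarantee has three limits. It covers only linear probes, although the layers that read the representation are nonlinear. It compares the edit only with other affine maps, which move many inputs unrelated to the concept. It also assumes full column rank, which rules out having more concepts than dimensions.

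We study the same problem without these limits. The edit still sees only the representation, and disturbance is still measured on the whole population. The second requirement separates our problem from ordinary optimal transport between the source and target distributions, and it changes the form of the solution.

The paper makes four **contributions**:

- We solve MidSteer's problem **over all edits**, replacing the rank assumption with a necessary and sufficient condition (Theorem 4.1).
- We introduce **FullSteer**, which also controls every bounded probe. We give a solution formula and prove that optimal outputs lie on $(l-1)$-dimensional spheres or flats (Theorem 4.3). This is the main result.
- We treat **exact switching** (Theorems 4.5 and 4.6). For one concept, each input has at most two outputs, related by a Householder reflection where the posterior is smooth. The optimal directed switch is unique.
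- We prove that the structural results are **sharp**, and that the stronger guarantee can cost **less than MidSteer** (Section 5).

## 2. Related Work

**Affine erasure and steering.** The closest work is MidSteer, which builds on LEACE. SPLINCE (Holstege et al., 2025) adds a preservation constraint to LEACE. All three concern affine maps and cross-covariances. Theorem 4.1 uses the least-squares projection idea behind these results, and we regard it as a preparatory step.

**Distributional steering.** Singh et al. (2024) and Quirke and Belrose (2025) match means and covariances with class-dependent maps. Rodriguez et al. (2025), Dalili et al. (2026) and Dixon et al. (2026) derive edits from transport between source and target activations. Fereidouni et al. (2026) gate steering by a posterior probability. Simai et al. (2026) obtain exact nonlinear steering from an ideal autoencoder in a latent-variable model. We instead ask which label-free edit minimizes the disturbance of the entire population.

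**Simultaneous transport.** Moving several measures with one kernel goes back to the comparison of experiments (Blackwell, 1953; Le Cam, 1964; Torgersen, 1991). Our feasibility threshold is a form of Le Cam's randomization criterion. Wang and Zhang (2022) develop the associated transport problem, including duality and the equality of deterministic and randomized costs. Our exact directed problem fits their framework, and Theorem 4.5(b) adapts that equality, which generalizes Pratelli (2007). Duality for vector measures and constrained transport is also studied by Gover (2025) and in arXiv:2612.49579.

Divol and Gaucher (2024), following Chzhen and Schreuder (2020), reduce fair regression without the sensitive attribute to transport between the two parts of a signed measure. Theorem 4.6(a) extends their idea from erasure with scalar outputs to switching in $\mathbb R^d$.

**Geometry of optimal plans.** Brenier (1991) shows that ordinary quadratic transport from a density is deterministic. Two-valued plans appear in Gangbo and McCann (2000). Our uniqueness proof adapts their argument and the subtwist argument of Chiappori et al. (2010). De March (2018) describes conditional supports in martingale transport. Our main geometric tool is the bound of Zajíček (1978) and Alberti and Ambrosio (1999) on singular sets of monotone operators.

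**In summary**, the feasibility theory is classical. To our knowledge, the solution formula for switching and the sharp sphere theorem are new.

## 3. Preliminaries

### 3.1 Edits and probes

Let $X\in\mathbb R^d$ have law $\mu$ and finite second moment. Let $Z_1,Z_2\in\{0,1\}^l$ indicate the source and target concepts. An **edit** draws an output $Y$ from a Markov kernel $K(X,\cdot)$, independently of the labels given $X$. We identify it with the joint law $\pi$ of $(X,Y)$. Maps $Y=f(X)$ are the deterministic edits. The **disturbance** is
$$D(\pi)=\mathbb E\|Y-X\|^2 .$$

Labels enter through bounded **weights** $U,V\in\mathbb R^l$ with $\mathbb EU=\mathbb EV$. Our results hold for any such weights. Two choices matter most:

- *Covariance weights:* $U=Z_1-\mathbb EZ_1$ and $V=Z_2-\mathbb EZ_2$.
- *Conditional weights:* $U_i=Z_{1,i}/\mathbb EZ_{1,i}$ and $V_i=Z_{2,i}/\mathbb EZ_{2,i}$.

Fix bounded Borel versions of the posteriors $u(x)=\mathbb E[U\mid X=x]$ and $v(x)=\mathbb E[V\mid X=x]$. Inside expectations, $u$ and $v$ are evaluated at $X$. Put
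$$G=\mathbb E[uu^\top],\qquad \Delta=\mathbb E[X(V-U)^\top].$$

The **linear constraint** is $\mathbb E[YU^\top]=\mathbb E[XV^\top]$, or equivalently
$$L(\pi):=\mathbb E[(Y-X)u^\top]=\Delta. \tag{1}$$
With covariance weights it reads $\mathrm{Cov}(Y,Z_1)=\mathrm{Cov}(X,Z_2)$.

A **probe** is a Borel function $g:\mathbb R^d\to\mathbb R^l$, and $\|g\|_\infty=\sup_y\|g(y)\|$. The **switching error** is
$$\mathrm{Err}(\pi)=\sup_{\|g\|_\infty\le1}\ \mathbb E[g(X)\cdot V]-\mathbb E[g(Y)\cdot U]. \tag{2}$$
This is the total variation norm of $\nu-\nu_\pi$, where $\nu(B)=\mathbb E[1_B(X)V]$ and $\nu_\pi(B)=\mathbb E[1_B(Y)U]$. In particular, $\mathrm{Err}\le\mathbb E\|u\|+\mathbb E\|v\|$.

An edit is **exact** if its error is zero. With covariance weights, this means that $\mathrm{Cov}(g(Y),Z_1)=\mathrm{Cov}(g(X),Z_2)$ for all bounded $g$. With conditional weights, it means that each source distribution is carried onto its target distribution. An exact edit of finite disturbance satisfies (1), by dominated convergence.

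If the rest of the network depends on the input only through the edited representation, then every bounded score of its output is a probe. A bound on (2) therefore holds at all later layers.

### 3.2 Affine concept manipulation

Write $\Sigma_{XZ_i}=\mathrm{Cov}(X,Z_i)$, $W=(\mathrm{Cov}(X)^{1/2})^+$ and $S_i=W\Sigma_{XZ_i}$, where $^+$ is the Moore–Penrose inverse.

**Theorem 3.1** (MidSteer; Gaintseva et al., 2026, Theorem 4.4). *Suppose $\Sigma_{XZ_1}$ has rank $l$. Among affine maps with $\mathrm{Cov}(f(X),Z_1)=\mathrm{Cov}(X,Z_2)$, the disturbance is minimized by*
$$f(x)=x+W^+(S_2-S_1)S_1^+W(x-\mathbb EX). \tag{3}$$

## 4. Theoretical Results

We begin with the linear constraint alone and recover MidSteer as a special case. We then add the bound on all probes and state the main theorem. Exact switching needs a separate argument and comes last. Appendix B contains the proofs.

### 4.1 Connection between MidSteer and posterior steering

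Let $H$ be a closed subspace of $L^2(\mu)$. Let $\hat u$ be the componentwise projection of $u$ onto $H$, and put $G_H=\mathbb E[\hat u\hat u^\top]$.

**Theorem 4.1** (Linear probes). *A map $x+h(x)$ with $h\in H^d$ satisfying (1) exists if and only if $\Delta G_H^+G_H=\Delta$. In that case the unique minimizer of the disturbance is*
$$f(x)=x+\Delta G_H^+\hat u(x),\qquad D=\mathrm{tr}(\Delta G_H^+\Delta^\top).$$
*For $H=L^2(\mu)$, the same statements hold among all edits of finite disturbance.*

Take covariance weights and let $H$ be the affine functions. Then $\hat u(x)=S_1^\top W(x-\mathbb EX)$, $G_H=S_1^\top S_1$ and $\Delta=W^+(S_2-S_1)$, which gives (3). Thus MidSteer is the optimal edit $x+\Delta G^+u(x)$ with the posterior replaced by its linear regression. Whenever the two maps differ, MidSteer has strictly larger disturbance.

**On the rank assumption.** The condition
$$\Delta G^+G=\Delta \tag{4}$$
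is necessary for (1). It holds whenever the components of $u$ are linearly independent as functions, which allows $l>d$. It also follows from MidSteer's rank assumption, because $G\succeq G_H$.

### 4.2 Optimal concept manipulation for all probes

For $\varepsilon\ge0$, the **FullSteer problem** is
$$D^*(\varepsilon)=\min_\pi\ \mathbb E\|Y-X\|^2\quad\text{s.t.}\quad \mathbb E[YU^\top]=\mathbb E[XV^\top],\quad \mathrm{Err}(\pi)\le\varepsilon. \tag{5}$$
An edit is *admissible* if it has finite disturbance and meets both constraints.

For a nonempty set $C$ in the unit ball of $\mathbb R^l$, let $h_C(a)=\sup_{z\in C}z\cdot a$. Define
$$\varepsilon^*=\sup_{C\text{ finite}}\ \mathbb E\,h_C(v)-\mathbb E\,h_C(u).$$
For $l=1$ this equals $(\mathbb E|v|-\mathbb E|u|)_+$. It vanishes when $u(X)$ and $v(X)$ have the same law, and also for erasure ($V=0$).

**Definition 4.2.** A *$k$-sphere* is a set $\{y\in\mathbb R^d:(y,\|y\|^2)\in E\}$, where $E\subseteq\mathbb R^{d+1}$ is an affine subspace of dimension at most $k+1$.

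If $E$ contains a vertical line, this set is a flat of dimension at most $k$. Otherwise it is a round sphere, possibly degenerate, inside a flat of dimension at most $k+1$. A $0$-sphere has at most two points.

**Theorem 4.3** (FullSteer). *Assume (4).*

*(a) No edit has error below $\varepsilon^*$. For every $\varepsilon>\varepsilon^*$, problem (5) has a solution.*

*(b) For every $\varepsilon>\varepsilon^*$ there are $\Lambda\in\mathbb R^{d\times l}$, $\lambda\ge0$ and a probe $\psi$ with $\|\psi\|_\infty\le\lambda$ that have the following property. An admissible edit is optimal if and only if*
$$Y\in\operatorname*{argmin}_{y\in\mathbb R^d}\Big\{\|y-X-\Lambda u(X)\|^2-u(X)\cdot\psi(y)\Big\}\quad\text{almost surely} \tag{6}$$
*and $\mathbb E[\psi(X)\cdot V]-\mathbb E[\psi(Y)\cdot U]=\lambda\varepsilon$.*

*(c) If $X$ has a density, the set of minimizers in (6) lies almost surely on an $(l-1)$-sphere.*

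The theorem assumes no regularity of the posteriors or of the density. For one concept, it says that an optimal edit chooses between at most two outputs, in every dimension $d$.

Comparing $Y$ with the point $X+\Lambda u(X)$ in (6) gives
$$\|Y-X-\Lambda u(X)\|^2\le2\lambda\|u(X)\|.$$
With conditional weights, inputs that are unlikely to belong to any source concept therefore move very little.

**Connection between FullSteer and MidSteer.** For $\varepsilon\ge\mathbb E\|u\|+\mathbb E\|v\|$ we may take $\lambda=0$ and $\Lambda=\Delta G^+$, which is Theorem 4.1. Moreover, with covariance weights MidSteer is admissible when $\varepsilon$ equals its own error. At that tolerance, FullSteer meets MidSteer's constraint and is at least as good in both disturbance and error. Lowering $\varepsilon$ traces the whole optimal frontier.

### 4.3 Exact switching

Theorem 4.3 leaves out the endpoint $\varepsilon=\varepsilon^*$, and hence exact switching. There the sphere bound can fail for rough posteriors (Proposition 5.2(b)). The following condition restores it.

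**Definition 4.4.** The posterior $u$ is *$k$-directional*, for $0\le k\le d$, if up to a $\mu$-null set $\{u\ne0\}$ is a countable disjoint union of Borel sets $B_n$ with two properties:

- $B_n$ lies in the domain of a $C^1$ diffeomorphism $(a_n,b_n)$ onto an open subset of $\mathbb R^k\times\mathbb R^{d-k}$.
- On $B_n$, the direction $u/\|u\|$ is a Borel function of $a_n$.

We may take $k=0$ if $l=1$ or if $U$ is a function of $X$ with finitely many values. If $u$ depends on $j$ linear features, we may take $k=j$.

Suppose next that $X$ has a density and that $u$ is *piecewise analytic*, meaning real-analytic on an open set of full $\mu$-measure. Then we may take $k=\min(l-1,d)$. Indeed, $u/\|u\|$ maps into a sphere of dimension $l-1$ and has locally constant rank off a null set, so the constant rank theorem supplies the charts.

**Theorem 4.5** (Structure at every tolerance). *Let $X$ have a density and let $u$ be $k$-directional. Let $\varepsilon\ge0$ be any tolerance for which an admissible edit exists.*

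*(a) Problem (5) has a solution. For every solution, $K(x,\cdot)$ is concentrated on a $k$-sphere for $\mu$-almost every $x$.*

*(b) If $k<d$, there are deterministic admissible edits with disturbance arbitrarily close to $D^*(\varepsilon)$.*

For one concept we can say more. Write $m[w]$ for the image of a measure $m$ under $x\mapsto(x,w(x))$. Define two measures of equal mass on $\mathbb R^d\times[0,\infty)$ by
$$\alpha_\pm=(u_\pm\mu)[u_\pm]+(v_\mp\mu)[0].$$

**Theorem 4.6** (One concept). *Let $l=1$ and $\varepsilon=0$. Let $X$ have a density, and assume the necessary condition $\mathbb E|v|\le\mathbb E|u|$.*

*(a) The optimum is finite and equals*
$$D^*(0)=\min_{\gamma}\int\frac{\|x-x'\|^2}{t+t'}\,d\gamma(x,t,x',t'), \tag{7}$$
*where $\gamma$ ranges over couplings of $\alpha_+$ and $\alpha_-$, and the cost is infinite when $t=t'=0$. An optimal edit sends each matched pair to $(t'x+tx')/(t+t')$.*

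*(b) Under every optimal edit, almost every input has at most two outputs. Suppose $u$ is $C^1$ on an open set $O$. For almost every $x\in O$ with two outputs, $\nabla u(x)\neq0$ and the outputs are mirror images in the hyperplane*
$$\{z:\ u(x)+\nabla u(x)\cdot(z-x)=0\}.$$

*(c) If $\mathbb E|v|=\mathbb E|u|$, which always holds for conditional weights, the optimal edit is unique. It satisfies $Y=X+u(X)\,w(Y)$ for a Borel function $w:\mathbb R^d\to\mathbb R^d$.*

With conditional weights, (7) transports the source law to the target law at cost $\|x-x'\|^2/u(x)$. An input is expensive to move when it probably belongs to something other than the source concept.

**Scope of FullSteer.** These are population statements, and we prove no sample complexity bound. In general $\psi$ has no closed form, and the edit cannot be folded into a weight matrix. Appendix A computes exact edits for finitely supported distributions. An edit designed for approximate posteriors $\tilde u,\tilde v$ has true error at most $\varepsilon+\mathbb E\|u-\tilde u\|+\mathbb E\|v-\tilde v\|$, by the triangle inequality.

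### 4.4 Steering strength

Replacing $V$ by $(1-\beta)U+\beta V$ replaces $\Delta$ by $\beta\Delta$. The affine case of Theorem 4.1 then gives MidSteer at strength $\beta$, and all our other results apply to the new weights.

Under (4), the linear constraint can be met at every strength. Exact switching is more limited: for one concept it is possible precisely when
$$\mathbb E|(1-\beta)u+\beta v|\le\mathbb E|u|.$$

## 5. Examples

We report no experiments. The following examples use covariance weights and are proved in Appendix B.6.

### 5.1 Comparison with MidSteer

Let $D_{\rm Mid}$ be the disturbance of (3).

**Proposition 5.1.** *Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$.*

*(a) Suppose $\mathbb E[Z_1|X]=h(S^\top X)$ and $\mathbb E[Z_2|X]=h(T^\top X)$, where $S,T\in\mathbb R^{d\times l}$ have orthonormal columns and $h$ is any Borel link. If $\Sigma_{XZ_1}$ has rank $l$, then $D^*(0)\le2D_{\rm Mid}$.*

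*(b) Suppose $Z_1=1\{s\cdot X>\tau\}$ and $Z_2=1\{t\cdot X>\tau\}$, for unit vectors $s\neq t$ and $\tau\ge0$. Let $p=\mathbb EZ_1$, and let $\phi$ be the standard normal density. Then*
$$\frac{\phi(\tau)^2}{p(1-p)}\ \le\ \frac{D^*(0)}{D_{\rm Mid}}\ \le\ (\tau^2+2)e^{-\tau^2/2}.$$
*If $s\perp t$, MidSteer's error is at least that of the constant edit $Y=0$.*

The upper bound in (b) is below one for $p\le0.022$, and it is $O(p\log^{3/2}(1/p))$ as $p\to0$. For rare concepts in this model, FullSteer has both zero error and smaller disturbance than MidSteer.

### 5.2 Sharpness

**Proposition 5.2.**

*(a) For every $l\ge1$ there is an example with $d=l$, a density, a linear posterior $u$ and $\varepsilon^*=0$ in which the following holds. At $\varepsilon=0$, every optimal edit sends almost every input to the uniform law on a round sphere of dimension $l-1$ and positive radius. At each $\varepsilon\in(0,\mathbb E\|v\|)$, some optimal edit does so with positive probability.*

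*(b) For $l=2$ and every $d\ge3$ there is an example with a density in which the only exact edit sends almost every input to the uniform law on a $(d-1)$-dimensional cube.*

*(c) For $l=1$ and $d=2$, uniqueness in Theorem 4.6 can fail when $\mathbb E|v|<\mathbb E|u|$.*

Part (a) shows that the dimension $l-1$ cannot be lowered and that no deterministic edit need be optimal. Part (b) shows that the endpoint needs a hypothesis such as Definition 4.4.

## 6. Conclusion

We extended the MidSteer theorem from affine edits and linear probes to all label-free edits and all bounded probes, under a necessary condition in place of full rank. Above the smallest attainable error, one matrix and one bounded probe describe every optimal edit. Its randomness is confined to a sphere or flat whose dimension depends only on the number of concepts. Learning these edits efficiently from high-dimensional samples remains open.

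## Impact Statement

This work is theoretical. Switching that holds for every probe could make safety interventions more dependable. It could also make a harmful intervention harder to detect. The guarantees concern the specified distribution and should not be assumed under distribution shift.

## A. Algorithm for finitely supported distributions

Let $\mu$ be supported on $x_1,\dots,x_n$. Let $\mathcal P$ be the polytope of probability vectors $q\in\mathbb R^n$ with $\sum_iq_iu(x_i)=0$. Each vertex has at most $l+1$ nonzero entries and is determined by its support. Let $\mathcal Y$ consist of the points $x_i$ and the averages $\sum_iq_ix_i$ over vertices $q$. Then $|\mathcal Y|=O(n^{l+1})$.

**Proposition A.1.** *If an exact edit exists, then some optimal exact edit takes values in $\mathcal Y$. It is found by a linear program with $O(n^{l+2})$ variables, independently of $d$.*

*Proof.* The idea is the one used for discrete barycenters by Anderes et al. (2016). Take an exact edit. On the event $Y\notin\{x_1,\dots,x_n\}$, exactness gives $\mathbb E[u\mid Y]=0$. So the conditional law $q(Y)$ of $X$ lies in $\mathcal P$.

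Write $q(Y)=\sum_jb_j(Y)q^j$ measurably, as a convex combination of vertices. Given $X=x_i$ and $Y$, draw $J=j$ with probability $b_j(Y)q_i^j/q_i(Y)$. Given $(Y,J)$, the input then has law $q^J$.

Replace $Y$ by $\mathbb E[X\mid Y,J]\in\mathcal Y$. This does not increase the disturbance. Each value of $J$ contributes zero to $\nu_\pi$, so the edit stays exact. The objective and constraints are linear in the masses $\pi(x_i,y)$, $y\in\mathcal Y$. ∎

## B. Theorem proofs

We use standard disintegration and measurable selection theorems, and the minimax theorem of Sion (1958) in the following form. Let a function on a product of two convex sets be convex and lower semicontinuous in the first variable, and concave and continuous in the second. If the first set is compact, then $\min\sup=\sup\min$.

### B.1 Proof of Thm. 4.1 (linear probes)

For $h\in H^d$ we have $\mathbb E[hu^\top]=\mathbb E[h\hat u^\top]$. Since $G_H^+G_H\hat u=\hat u$ almost surely, (1) forces $\Delta G_H^+G_H=\Delta$. Under that condition, $h^*=\Delta G_H^+\hat u$ satisfies (1).

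Any other feasible $h$ has $\mathbb E[(h-h^*)\hat u^\top]=0$. Therefore
$$\mathbb E[hh^\top]=\Delta G_H^+\Delta^\top+\mathbb E[(h-h^*)(h-h^*)^\top].$$
Taking traces proves optimality and uniqueness. For general edits, repeat the argument with $h=Y-X$ and $\hat u=u$. ∎

### B.2 Compactness and monotone sets

**Lemma B.1.** *The edits with $D\le R$ form a weakly compact set. On it, $D$ and $\mathrm{Err}$ are lower semicontinuous. The maps $L$ and $\pi\mapsto\mathbb E[g(Y)\cdot U]$, for bounded continuous $g$, are continuous. Hence (5) has a solution whenever it has an admissible edit.*

*Proof.* Bounded second moments give tightness, and $D$ is lower semicontinuous because its integrand is continuous and nonnegative.

For continuous $u$, the continuity claims follow from weak convergence and uniform integrability. In general, approximate $u$ in $L^2(\mu)$ by bounded continuous functions. The first marginal is fixed, so Cauchy–Schwarz makes the approximation uniform in $\pi$.

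Finally, the supremum in (2) is a total variation norm and may be restricted to continuous $g$. ∎

A set $M\subseteq\mathbb R^n\times\mathbb R^n$ is *monotone* if $(p-p')\cdot(z-z')\ge0$ for all $(p,z),(p',z')\in M$. Write $M(p)=\{z:(p,z)\in M\}$. The next lemma is due to Zajíček (1978) and Alberti and Ambrosio (1999). We include its short proof.

**Lemma B.2.** *Let $M$ be monotone and $1\le j\le n$. The set of $p$ for which $M(p)$ has affine dimension at least $j$ has Hausdorff dimension at most $n-j$.*

*Proof.* For such a $p$, choose $j+1$ affinely independent points of $M(p)$, of norm at most an integer $R$. The projection of their convex hull onto some $j$-dimensional coordinate subspace $E$ contains a closed ball of $E$ with rational center $q$ and rational radius $\delta>0$. This sorts the points $p$ into countably many classes $(E,q,\delta,R)$.

Let $p,p'$ be in one class, and split $p-p'=h_E+h_\perp$. If $h_E\ne0$, choose $z$ and $z'$ in the two convex hulls with projections $q-\delta h_E/\|h_E\|$ and $q+\delta h_E/\|h_E\|$. Monotonicity extends to convex hulls, so
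$$0\le(p-p')\cdot(z-z')\le-2\delta\|h_E\|+2R\|h_\perp\|.$$
Each class is thus a Lipschitz graph over a subset of $E^\perp$. ∎

**Lemma B.3.** *Let $M$ be closed and monotone, and let $\chi:O\to\mathbb R^n$ be $C^1$ on an open set $O\subseteq\mathbb R^d$. For Lebesgue-almost every $x\in O$, the vector $D\chi(x)^\top z$ is the same for all $z\in M(\chi(x))$.*

*Proof.* Suppose this fails at $x$. Then there are a coordinate $i$, rationals $q<q'$, an integer $R$, and points $z,z'\in M(\chi(x))$ of norm at most $R$, such that
$$\partial_i\chi(x)\cdot z\le q,\qquad \partial_i\chi(x)\cdot z'\ge q'.$$
For fixed $(i,q,q',R)$, these $x$ form a relatively closed set $E$.

Suppose $x$ and $x+he_i$ both belong to $E$, with $h>0$. Use $z'$ at the first point and $z$ at the second. Monotonicity gives
$$0\le(\chi(x+he_i)-\chi(x))\cdot(z-z')\le h(q-q')+o(h),$$
which is false for small $h$. So on each line parallel to $e_i$, the points of $E$ are isolated from the right and hence countable. By Fubini's theorem, $E$ is null. ∎

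### B.3 Proof of Thm. 4.3 (FullSteer)

We first construct strictly feasible edits. We then obtain a finite-dimensional multiplier, construct the probe $\psi$, and apply Lemma B.2.

**Step 1: the smallest error.** Fix a finite set $C$, and let $g(y)$ be the first element of $C$ that maximizes $z\cdot v(y)$. Then $\mathbb E[g(X)\cdot V]=\mathbb Eh_C(v)$, while $\mathbb E[g(Y)\cdot U]\le\mathbb Eh_C(u)$. Hence every edit has $\mathrm{Err}\ge\varepsilon^*$.

For the converse, identify the output space with $[0,1]$ by a Borel isomorphism, and transport $\nu$ accordingly. This preserves the error. The edits now form a compact convex set. For continuous $g$ on $[0,1]$, the payoff $\int g\cdot d\nu-\mathbb E[g(Y)\cdot U]$ is continuous in $\pi$, by the argument of Lemma B.1.

Let $\|g\|_\infty\le1$, and let $C$ be the range of $g$. Choosing $Y$ to maximize $g(Y)\cdot u(X)$ makes the payoff at most $\mathbb Eh_C(v)-\mathbb Eh_C(u)$. Approximating $C$ by finite subsets bounds this by $\varepsilon^*$. The minimax theorem now gives an edit with error $\varepsilon^*$.

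**Step 2: strict feasibility.** Fix $\varepsilon>\varepsilon^*$. In the edit from Step 1, replace $Y$ by $0$ whenever $\|Y\|>R$. This changes the error by at most $2\|u\|_\infty\mathbb P(\|Y\|>R)$. For large $R$ we obtain an edit $\pi_1$ with finite disturbance and error below $\varepsilon$. Choose $\delta\in(0,1)$ with
$$\varepsilon':=\mathrm{Err}(\pi_1)+\delta(\mathbb E\|u\|+\mathbb E\|v\|)<\varepsilon.$$

Let $\mathcal N=\{N\in\mathbb R^{d\times l}:NG^+G=N\}$. This space contains $\Delta$, and it contains $L(\pi)$ for every edit of finite disturbance. Given $N\in\mathcal N$, use $\pi_1$ with probability $1-\delta$, and otherwise use the map
$$x\mapsto x+\delta^{-1}\big(N-(1-\delta)L(\pi_1)\big)G^+u(x).$$
The mixture has finite disturbance, $L=N$ and error at most $\varepsilon'$. Taking $N=\Delta$ and applying Lemma B.1 proves (a).

**Step 3: multipliers.** On $\mathcal N\times\mathbb R$, define
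$$F(N,e)=\inf\{D(\pi):D(\pi)<\infty,\ L(\pi)=N,\ \mathrm{Err}(\pi)\le e\}.$$
This function is convex, nonnegative and nonincreasing in $e$. By Step 2 it is finite near $(\Delta,\varepsilon)$. It therefore has a subgradient $(2\Lambda,-\lambda)$ at that point, with $\lambda\ge0$. Writing $D^*=D^*(\varepsilon)$, every edit of finite disturbance satisfies
$$D^*\le D(\pi)-2\langle\Lambda,L(\pi)-\Delta\rangle+\lambda(\mathrm{Err}(\pi)-\varepsilon).$$

Put $m(x)=x+\Lambda u(x)$ and $\kappa=2\langle\Lambda,\Delta\rangle-\mathbb E\|\Lambda u\|^2-\lambda\varepsilon$. After completing the square, the right side is the supremum, over continuous $\psi$ with $\|\psi\|_\infty\le\lambda$, of
$$\mathcal L(\pi,\psi)=\mathbb E\big[\|Y-m(X)\|^2-u\cdot\psi(Y)\big]+\mathbb E[\psi(X)\cdot v]+\kappa.$$

For such a $\psi$, let
$$\varphi_\psi(x)=\min_y\{\|y-m(x)\|^2-u(x)\cdot\psi(y)\}.$$
Then $|\varphi_\psi|\le\lambda\|u\|_\infty$. A Borel minimizer exists, and it satisfies $\|y-m(x)\|^2\le2\lambda\|u\|_\infty$.

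By Lemma B.1, the edits with $\mathbb E\|Y-m(X)\|^2\le2\lambda\|u\|_\infty$ form a compact convex set, on which $\mathcal L(\cdot,\psi)$ is lower semicontinuous. The minimax theorem on this set gives
$$D^*\le\sup_\psi\ \mathbb E\varphi_\psi(X)+\mathbb E[\psi(X)\cdot v]+\kappa. \tag{8}$$

**Step 4: attainment.** Take a maximizing sequence in (8). The pairs $(\varphi_{\psi_n},\psi_n)$ are uniformly bounded. By weak compactness in $L^2(\mu)$ and Mazur's lemma, there are convex combinations $(\tilde\varphi_n,\tilde\psi_n)$ of their tails that converge $\mu$-almost everywhere. Let $\varphi$ be the limit of $\tilde\varphi_n$. For all $x$ and $y$,
$$\tilde\varphi_n(x)+u(x)\cdot\tilde\psi_n(y)\le\|y-m(x)\|^2.$$

We need a limit $\psi(y)$ at *every* $y$, since edits may put mass on $\mu$-null sets. Let $A(y)$ be the nonempty compact set of accumulation points of $\tilde\psi_n(y)$. The distance from a point $z$ to $A(y)$ is $\liminf_n\|z-\tilde\psi_n(y)\|$, which is Borel in $y$. Hence $A$ has a Borel selection $\psi$. It satisfies $\|\psi\|_\infty\le\lambda$ and equals $\lim_n\tilde\psi_n$ $\mu$-almost everywhere.

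Fix $x$ with $\tilde\varphi_n(x)\to\varphi(x)$. For each $y$, pass to the limit along a subsequence on which $\tilde\psi_n(y)\to\psi(y)$. This gives
$$\varphi(x)+u(x)\cdot\psi(y)\le\|y-m(x)\|^2\quad\text{for all }y. \tag{9}$$
By bounded convergence, $J:=\mathbb E\varphi(X)+\mathbb E[\psi(X)\cdot v]+\kappa\ge D^*$.

Every admissible edit satisfies the identity
$$D(\pi)=J+\mathbb E\big[\|Y-m(X)\|^2-u\cdot\psi(Y)-\varphi(X)\big]+\big[\lambda\varepsilon-\mathbb E[\psi(X)\cdot v]+\mathbb E[\psi(Y)\cdot u]\big].$$
The last two terms are nonnegative, by (9) and the error bound. Applying the identity to an optimal edit shows that $J=D^*$ and that both terms vanish. In particular, $\varphi(X)$ is almost surely the minimum value in (6). An admissible edit is therefore optimal exactly when both terms vanish, which is (b).

**Step 5: spheres.** Put $\Psi(y)=\psi(y)+2\Lambda^\top y$. For $(x,w)\in\mathbb R^{d+l}$, let $B(x,w)$ be the set of maximizers of
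$$y\mapsto 2x\cdot y+w\cdot\Psi(y)-\|y\|^2. \tag{10}$$
The minimizers in (6) at the input $x$ are exactly $B(x,u(x))$.

Define $M(x,w)=\{(2y,\Psi(y)):y\in B(x,w)\}$. Adding the optimality inequalities at two parameter values shows that $M$ is monotone on $\mathbb R^{d+l}$. By Lemma B.2, the pairs $(x,w)$ with $\dim M(x,w)\ge l+1$ form a set of Hausdorff dimension at most $d-1$. Its projection onto the $x$ coordinate is Lebesgue-null.

For $x$ outside this projection, $\dim M(x,w)\le l$ for *every* $w$, including $w=u(x)$. This is why no regularity of $u$ is needed.

On $B(x,w)$ the function (10) is constant. So $(y,\|y\|^2)$ is an affine function of $(2y,\Psi(y))$ there. These points lie in an affine subspace of dimension at most $l$, which proves (c). ∎

### B.4 Proof of Thm. 4.5 (structure at every tolerance)

Lemma B.1 gives existence. An optimal edit has $Y=X$ on $\{u=0\}$, since those outputs affect neither constraint. On $\{u\ne0\}$, put
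$$r=\|u\|,\qquad\theta=u/r,\qquad d\sigma=r(x)\,d\pi,\qquad c(x,y)=\frac{\|x-y\|^2}{r(x)}.$$
For an edit that fixes $\{u=0\}$, we have $D=\int c\,d\sigma$. Both constraints depend only on the law of $(\theta(x),y)$ under $\sigma$. Define
$$\xi(x)=\frac{(x,1)}{r(x)},\qquad\zeta(y)=(2y,-\|y\|^2),$$
so that $c(x,y)=\|x\|^2/r(x)-\xi(x)\cdot\zeta(y)$.

**Lemma B.4.** *Let $\pi$ be optimal. Let $a$ be a Borel function of $x$ that determines $\theta$, and let $\sigma_a$ be the conditional laws of $\sigma$ given $a$. For almost every $a$, the support $M_a$ of the law of $(\xi,\zeta)$ under $\sigma_a$ is monotone.*

*Proof.* Draw $a$ from its marginal, and draw $(x,y)$ and $(x',y')$ independently from $\sigma_a$. Exchange $y$ and $y'$ when
$$(\xi(x)-\xi(x'))\cdot(\zeta(y)-\zeta(y'))<0.$$
This is exactly when the exchange lowers the sum of the two costs.

The two resulting pairs have the same law, by symmetry. Hence both the $x$-marginal and the $(a,y)$-marginal are unchanged. Restoring the total mass of $\sigma$ and dividing by $r$ gives an admissible edit. Its disturbance is strictly smaller unless exchanges have probability zero.

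The monotonicity inequality therefore holds for almost every pair. By continuity it holds on the support. ∎

**Proof of (a).** The case $k=d$ is trivial, so let $k<d$. Apply Lemma B.4 with $a=(n,a_n(x))$ on $B_n$. Since $X$ has a density, $b_n(x)$ has a density on $\mathbb R^{d-k}$ under almost every $\sigma_a$.

By Lemma B.2, the set of $\xi\in\mathbb R^{d+1}$ with $\dim M_a(\xi)\ge k+2$ has Hausdorff dimension at most $d-k-1$. The map $\xi\mapsto b_n(\xi_{1:d}/\xi_{d+1})$ is locally Lipschitz on its domain. It sends this set to a null subset of $\mathbb R^{d-k}$.

Hence $\dim M_a(\xi(x))\le k+1$ for $\sigma_a$-almost every $x$. The conditional law of $y$ given $x$ is still $K(x,\cdot)$, and $\zeta(y)\in M_a(\xi(x))$ almost surely. Thus $K(x,\cdot)$ is concentrated on a $k$-sphere.

**Proof of (b).** Let $\pi$ be optimal and $\delta>0$. Split the sets $B_n$ into countably many Borel cells of diameter at most $\delta$, on each of which $r$ varies by a factor of at most $1+\delta$. Normalize $\sigma$ on a cell of positive mass.

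Given $a_n$, the last coordinate of $b_n$ has an atomless law. Applying its conditional distribution function gives a variable $\omega(x)$ that is uniform on $[0,1]$ and independent of $a_n$. There is therefore a Borel function $f(x)$ of $(a_n(x),\omega(x))$ such that $(a_n(x),f(x))$ has the law of $(a_n(x),y)$.

Define $f$ in this way on every cell, and put $f(x)=x$ on $\{u=0\}$. The law of $(\theta,y)$ under $\sigma$ is unchanged, so both constraints are preserved.

Let $\bar x$ be a fixed point of a cell. Comparing the weights $r$ within that cell gives
$$\int_{\rm cell}\|f(x)-\bar x\|^2d\mu\le(1+\delta)\int_{\rm cell}\|y-\bar x\|^2d\pi.$$
Summing over cells and using the triangle inequality twice yields
$$\sqrt{D(f)}\le\delta+\sqrt{1+\delta}\,\big(\sqrt{D(\pi)}+\delta\big).$$
Let $\delta\to0$. ∎

### B.5 Proof of Thm. 4.6 (one concept)

The following lemma holds for every $l$.

**Lemma B.5.** *Let $\pi$ be exact, and suppose $\mathbb E\|u\|=\mathbb E\|v\|$. Then $\theta(x)=v(y)/\|v(y)\|$ for $\sigma$-almost every $(x,y)$, and the $y$-marginal of $\sigma$ is $\|v\|\mu$.*

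*Proof.* Let $g=v/\|v\|$, with $g=0$ where $v=0$. Exactness gives $\int g(y)\cdot\theta(x)\,d\sigma=\mathbb E\|v\|$, which is the total mass of $\sigma$. So $g(y)=\theta(x)$ almost everywhere. Testing with $1_Bg$ identifies the marginal. ∎

**Proof of (a).** We first construct an exact edit of finite disturbance. The hypotheses give
$$b:=\mathbb Eu_+-\mathbb Ev_+=\mathbb Eu_--\mathbb Ev_-\ge0.$$
It suffices to transport $u_\pm\mu$ to $n_\pm=v_\pm\mu+b\delta_0$, because the two added point masses cancel.

Consider the positive part, and assume it has nonzero mass. Choose $R$ and $\tau>0$ so that $n_+$ gives mass at least $\tau$ to the ball of radius $R$. The set $\{0<u<\tau\}$ has $u_+\mu$-mass at most $\tau$. Couple it with a part of $n_+$ in that ball, and couple the remainders arbitrarily. Then
$$\mathbb E[\|Y\|^2;u>0]\le R^2+\tau^{-1}\int\|y\|^2dn_+<\infty.$$
The negative part is handled in the same way.

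Now let $\pi$ be exact, and let $m_\pm$ be the $y$-marginals of $u_\pm\pi$. Exactness says that
$$m_++v_-\mu=m_-+v_+\mu. \tag{11}$$
Attach an output $y$ to each point of $\alpha_\pm$: use $K(x,\cdot)$ when $t>0$, and use $y=x$ when $t=0$. By (11) the two output laws agree, so we may glue them along $y$. This gives a coupling $\gamma$ of $\alpha_+$ and $\alpha_-$.

Pairs with $t=t'=0$ have zero mass, since they would need $v(y)<0<v(y)$. For all other pairs, with $0/0=0$,
$$\frac{\|y-x\|^2}{t}+\frac{\|y-x'\|^2}{t'}\ge\frac{\|x-x'\|^2}{t+t'},$$
with equality at $y=(t'x+tx')/(t+t')$. The left side integrates to at most $D(\pi)$.

Conversely, given a coupling of finite cost, assign this value of $y$ to each pair. The conditional laws of $y$ given the inputs define an edit on $\{u\ne0\}$, which we extend by the identity. Points with $t=0$ or $t'=0$ do not move, so (11) holds. The disturbance equals the cost of the coupling. This proves (7).

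**Proof of (b).** The first statement is Theorem 4.5(a) with $k=0$. For the second, work on $\{u>0\}$. The other sign follows by replacing $(u,v)$ with $(-u,-v)$. Lemma B.4 with $a=\operatorname{sign}u$ gives a closed monotone set $M$.

Apply Lemma B.3 with $\chi=\xi$ on $O\cap\{u>0\}$. For almost every $x$, the vector
$$D\xi(x)^\top\zeta(y)=\frac{2y}{u(x)}-\frac{2x\cdot y-\|y\|^2}{u(x)^2}\nabla u(x)$$
is the same for all outputs $y$. Two outputs $y\ne y'$ thus satisfy
$$2u(x)(y-y')=\big[(y-y')\cdot(2x-y-y')\big]\nabla u(x).$$
So $\nabla u(x)\ne0$, and $y-y'$ is parallel to it. Cancelling the nonzero factor gives
$$u(x)+\nabla u(x)\cdot\Big(\frac{y+y'}2-x\Big)=0.$$
These two facts say that $y$ and $y'$ are mirror images in the stated hyperplane.

**Proof of (c).** Let $\pi^0$ and $\pi^1$ be optimal. Their average $\pi$ is also optimal. Work again on $\{u>0\}$, with $M$ the monotone set of $\pi$. By Lemma B.5, the measures $\sigma$, $\sigma^0$ and $\sigma^1$ on this part all have the absolutely continuous $y$-marginal $v_+\mu$.

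Apply Lemma B.3 to the inverse of $M$, with $\chi=\zeta$. We have $D\zeta(y)^\top\xi(x)=2(x-y)/u(x)$. So for $y$ outside a Borel null set, the vector $(y-x)/u(x)$ is the same for every $x$ with $(\xi(x),\zeta(y))\in M$. Let $\Gamma$ be the Borel set of these pairs $(x,y)$. It has full $\sigma$-measure.

Call the common vector $w(y)$. It has a Borel version, namely the conditional mean of $(y-x)/u(x)$ given $y$. The negative part defines $w$ on the disjoint set $\{v<0\}$. This proves the formula for $Y$.

Let $B$ be the set of $x$ for which $K(x,\cdot)$ is concentrated on the section of $\Gamma$ and is not a point mass. We claim that each $y$ is paired in $\Gamma$ with at most one $x\in B$.

Suppose it is paired with distinct $x,x'\in B$. They share the vector $w=w(y)$, so $u(x)\ne u(x')$. Say $u(x)<u(x')$. Choose $h\ne0$ with $(x,y+h)\in\Gamma$. Monotonicity between $(x,y+h)$ and $(x',y)$ gives
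$$c(x,y+h)-c(x,y)\le c(x',y+h)-c(x',y).$$
This reads
$$2w\cdot h+\frac{\|h\|^2}{u(x)}\le2w\cdot h+\frac{\|h\|^2}{u(x')},$$
a contradiction.

Almost everywhere outside $B$, the average of $K^0$ and $K^1$ is a point mass, so the two kernels agree. The restrictions of $\sigma^0$ and $\sigma^1$ to $x\in B$ therefore have the same $y$-marginal. Both are concentrated on a Borel set on which the projection to $y$ is injective, so they are equal. Hence $\pi^0=\pi^1$. ∎

### B.6 Proofs of Props. 5.1 and 5.2 (examples)

**Proposition 5.1(a).** We have $\Sigma_{XZ_1}=SB$ and $\Sigma_{XZ_2}=TB$ for the same invertible matrix $B$. So (3) is $x+(T-S)S^\top x$, and $D_{\rm Mid}=\|T-S\|_F^2$.

Any orthogonal $R$ with $RS=T$ gives an exact edit, since it preserves $\mu$ and satisfies $v(Rx)=u(x)$. On the complement of the columns of $S$, choose $R$ to match the principal vectors of the two complements. These have the same nonzero principal angles $\vartheta_j$ as the column spaces of $S$ and $T$. Since $\mathrm{tr}(S^\top T)\le\sum_{j\le l}\cos\vartheta_j$,
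$$\|R-I\|_F^2=\|T-S\|_F^2+\sum_{j\le l}(2-2\cos\vartheta_j)\le2\|T-S\|_F^2.$$

**Proposition 5.1(b).** As above, $D_{\rm Mid}=\|t-s\|^2$. The lower bound is Theorem 4.1 with $\Delta=\phi(\tau)(t-s)$ and $G=p(1-p)$.

Let $x_P$ be the projection of $x$ onto a plane containing $s$ and $t$. Let $R$ be the rotation of that plane that takes $s$ to $t$. Put $f(x)=Rx$ if $\|x_P\|>\tau$, and $f(x)=x$ otherwise. This map preserves $\mu$, and $Z_1=1\{t\cdot f(X)>\tau\}$. So it is exact, with disturbance
$$\|t-s\|^2\,\mathbb E\big[\|X_P\|^2;\|X_P\|>\tau\big]=\|t-s\|^2(\tau^2+2)e^{-\tau^2/2}.$$

If $s\perp t$, MidSteer maps into the hyperplane $s^\perp$. Then $\nu_\pi$ and $\nu$ are mutually singular, and the error is at least $\mathbb E|v|$. This is the error of the constant edit. ∎

In the remaining examples, $u$ and $v$ have mean zero and components in $[-\frac12,\frac12]$. They are realized by labels with conditional means $\frac12+u_i$ and $\frac12+v_i$.

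**Proposition 5.2(a).** Let $X$ be uniform on the unit ball of $\mathbb R^l$. Choose a Borel map $F$ into the ball such that $F(\|X\|)$ has the law of $X$. For $l=1$ we may take $F(\rho)=2\rho-1$. Put
$$u(x)=x/2,\qquad v(x)=F(\|x\|)/2.$$
The law of $(F(\|X\|),X)$ is an exact edit of finite disturbance. Hence $\varepsilon^*=0$, and (5) always has a solution.

Let $\pi$ be optimal at $\varepsilon=0$, and work under the normalized measure $\sigma$. By Lemma B.5, $y$ has a rotation-invariant law, and $\theta(x)$ is the direction of $F(\|y\|)$. Moreover, $F(\|y\|)$ and $x$ have the same law. Given $\theta$, the variables $\|x\|$ and $\|F(\|y\|)\|$ are therefore atomless, and so is $\|y\|$.

Lemma B.4 with $a=\theta$ gives, for pairs with the same $\theta$,
$$\big(\|x\|^{-1}-\|x'\|^{-1}\big)\big(\|y\|^2-\|y'\|^2\big)\le0.$$
So $\|x\|$ and $\|y\|$ are comonotone given $\theta$. Being atomless, they determine each other given $\theta$. Since $\theta$ is a function both of $x$ and of $\|y\|$, the variables $x$ and $\|y\|$ determine each other almost surely. The law of $y$ given $x$ is thus its law given $\|y\|$, which is uniform on a sphere of positive radius.

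Now let $0<\varepsilon<\mathbb E\|v\|$. Since $v$ is radial, (1) reads $\mathbb E[YX^\top]=0$. Hence $D=\mathbb E\|X\|^2+\mathbb E\|Y\|^2$ for admissible edits. Applying a fixed orthogonal matrix to $Y$ preserves the objective and both constraints.

Averaging an optimal edit over the orthogonal group therefore gives an optimal edit with rotation-invariant conditional laws. By Theorem 4.3(c), each of them has a single radius. This radius is positive with positive probability, because $Y=0$ has error $\mathbb E\|v\|>\varepsilon$.

**Proposition 5.2(b).** Let $X$ be uniform on $[0,1)^d$. Let $\iota:[0,1)^d\to[0,1)$ be a Borel isomorphism that preserves measure. Let $e:[0,1)\to\mathbb R^2$ traverse the centered circle of radius $\frac12$ once at constant speed. Put $u(x)=e(\iota(x))$ and $v(x)=e(x_1)$.

By Lemma B.5, every exact edit has $Y\sim\mu$ and $Y_1=\iota(X)$. Thus $X=\iota^{-1}(Y_1)$, and given $X$ the other coordinates of $Y$ are uniform. This edit is indeed exact.

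**Proposition 5.2(c).** Let $T$ be uniform on $[\frac14,\frac12]$, and let $A$ be independent and uniform on $[-\frac18,\frac18]$. With probability one half, put $X=(T,T+A)$ and $u=T$. Otherwise put $X=(-T+A,-T)$ and $u=-T$. The two regions are disjoint. Take $v=0$.

For a pair $x=(t,t+a)$ and $x'=(-t'+a',-t')$, the cost in (7) and the assigned output are
$$2(t+t')+2a-2a'+\frac{a^2+a'^2}{t+t'},\qquad y=\frac{(ta',\,t'a)}{t+t'}.$$
The term $2a-2a'$ integrates to zero under every coupling.

Take an optimal coupling and an independent fair sign $\varsigma$. Replace $(a,a')$ either by $(\varsigma|a|,\varsigma|a'|)$ or by $(\varsigma|a|,-\varsigma|a'|)$. Both choices preserve the marginals and the cost. The first optimal edit has $Y_1Y_2>0$ almost surely, and the second has $Y_1Y_2<0$. ∎
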